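\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\M{\mathbf{M}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\CG{\C\langle G\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\unit}[1]{\operatorname{U}_{#1}(\C)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal convergence rates of upper bound hierarchies\\
for noncommutative polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how fast the minimal eigenvalue of a polynomial in a finitely generated C*-algebra can be approximated by upper bound hierarchies.

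The two hierarchies of generalized eigenvalue problems due to Klep, Magron, Mass\'e and Vol\v{c}i\v{c} converge for every faithful reference state, but their convergence theorem provides no rate.

We show that every such algebra has a faithful state for which both hierarchies have error $O(\log^2d/d^2)$ at order $d$, for every polynomial. This rate is optimal, logarithm included: there is an algebra in which no sequence of states does better. For the Haar states on the universal C*-algebra of a free group, we prove the sharp rate $O(1/d^2)$ for the multivariate hierarchy. The latter rate extends to all Bell inequalities with a finite-dimensional optimal strategy.
\end{abstract}

\section{Introduction}

This work is concerned with the accuracy of upper bounds for the minimal eigenvalue of a noncommutative polynomial, that is, the bottom of its spectrum in a C*-algebra encoding the constraints. Ground state energies and maximal violations of Bell inequalities are quantities of this kind. They are usually bounded from one side by the semidefinite programs of \citet{npa}, and upper bound hierarchies supply the other side.

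In the commutative setting, \citet{las11} obtained upper bounds by averaging the objective against sum of squares densities of degree $2d$ with respect to a reference measure. A cheaper variant by \citet{las21} uses only densities that are polynomials in the objective. The first hierarchy has worst-case error of order $1/d^2$ on the box, as shown by \citet{dkl}. For the second, \citet{sl21} proved the rate $O(\log^2d/d^2)$ on compact sets satisfying a geometric condition; see \citet{survey} for an overview. Recently \citet[Section 18]{zhao} removed the logarithm for the Lebesgue measure on fat subanalytic sets, and exhibited a compact domain where it is present. Similar logarithms occur for the Lanczos method with a random starting vector; see \citet{kw} and \citet{urschel}. In these lower bounds the reference measure is prescribed.

Noncommutative versions of both hierarchies were introduced by \citet{kmmv}, with states in place of measures. Their main theorem characterizes positivity in a C*-algebra through such states, and yields convergence without an error estimate. Their principal example is a sequence of states on the universal C*-algebra of a free group, defined by Haar integration. Since then, \citet{klm} have obtained error bounds for the Pauli algebra with its trace; see also \citet{almasi} for the lower bound hierarchy. These results rely on the structure of a finite-dimensional algebra. We know of no earlier rate for general C*-algebras, or for the Haar states.

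\paragraph{Contributions.}
We give a sharp quantitative form of the theorem of \citet{kmmv}. Every finitely generated C*-algebra has one faithful state for which both hierarchies have error $O(\log^2d/d^2)$ for all objectives, with constants independent of the relations among the generators (Theorem~\ref{t:state} and Corollary~\ref{c:rate}). The main part of the work is a matching lower bound that is valid for \emph{all} states (Theorem~\ref{t:lower}). For linear objectives in $n\ge252$ generators, the worst-case relative error of either hierarchy, with the best possible state, is
\[
\Big(\frac nd\,\log\Big(1+\frac dn\Big)\Big)^2
\]
up to absolute constants. The logarithm remains necessary when the objective is kept fixed as $d\to\infty$. The state in Theorem~\ref{t:state} is not explicit, so we also analyze the Haar states. For them we prove the sharp rate $O(1/d^2)$ for the multivariate hierarchy (Theorem~\ref{t:haar}), and apply it to Bell inequalities.

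\section{Positive polynomials and faithful states}

Let $\cA$ be a unital C*-algebra and $G\subset\cA$ a finite set. Write $\CG_k$ for the span of the products of at most $k$ elements of $G\cup G^*$, and $N_k=\dim\CG_k$. We assume that $G$ is \emph{generating}, meaning that $\CG=\bigcup_k\CG_k$ is norm dense. For $f=f^*$, let $f_{\min}$ and $f_{\max}$ be the endpoints of its spectrum. The \emph{distribution} of $f$ in a state $\phi$ is the probability measure $\mu$ on the spectrum with $\phi(p(f))=\int p\,d\mu$ for all $p\in\R[t]$. Our rates are expressed through
\[
\rho(x)=\Big(\frac{\log(1+x)}{x}\Big)^2,\qquad x>0.
\]
This function decreases from $1$ to $0$, and $\rho(x/c)\le c^2\rho(x)$ for $c\ge1$.

For a probability measure $\mu$ on $[0,1]$, let $\eta_d(\mu)$ be the minimum of $\int tp^2\,d\mu$ over $p\in\R[t]_d$ with $\int p^2\,d\mu=1$. We need two univariate estimates. The first is the Chebyshev argument familiar from the Lanczos method and from \citet{sl21}. The second uses Jackson's kernel.

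\begin{lemma}\label{l:uni}
Let $d\in\N$ and $\kappa,K\ge1$.
\begin{enumerate}
\item[(a)] If $\mu([0,t])\ge t^\kappa$ for $0<t\le\frac12$, then $\eta_d(\mu)\le24\rho(d/\kappa)$.
\item[(b)] If $\mu([0,s/d^2])\le Ks^\kappa\mu([0,1/d^2])$ for all $s\ge1$, then $\eta_d(\mu)\le C/d^2$, where $C$ depends only on $K$ and $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $x=d/\kappa$ and $\eps=4\rho(x)$. The claim is trivial unless $\eps\le\frac12$, and then $x>2$ and $\eps\ge(1+x)^{-2}$. Let $p(t)=T_d(1+2\eps-t)$, where $T_d$ is the Chebyshev polynomial. Then $|p|\le1$ on $[2\eps,1]$. Since $1+\eps\ge\cosh\sqrt\eps$, on $[0,\eps]$ we have
\[
p\ge\tfrac12e^{d\sqrt\eps}=\tfrac12(1+x)^{2\kappa}\ge\tfrac12\eps^{-\kappa}.
\]
Thus $\int p^2d\mu\ge\frac14\eps^{-\kappa}$ and $\int tp^2d\mu\le2\eps\int p^2d\mu+1$. Hence $\eta_d(\mu)\le2\eps+4\eps^\kappa\le6\eps$.

(b) Put $q=\lceil\kappa\rceil+2$ and $\nu=\lfloor d/q\rfloor$, so that $d/q\le2\nu+1\le d$. The formula
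\[
J(\sin^2\theta)=\frac{\sin((2\nu+1)\theta)}{(2\nu+1)\sin\theta}
\]
defines a polynomial of degree $\nu$. It satisfies $J\ge2/\pi$ on $[0,d^{-2}]$ and $J(t)^2\le\min\{1,q^2/(d^2t)\}$ on $(0,1]$. Take $p=J^q$ and $\mu_0=\mu([0,d^{-2}])$, which is positive by the hypothesis with $s=d^2$. Then $\int p^2d\mu\ge(2/\pi)^{2q}\mu_0$. Splitting $[0,1]$ at the points $2^i/d^2$ gives
\[
\int tp^2d\mu\le\frac{\mu_0}{d^2}\Big(1+Kq^{2q}\sum_{i\ge0}2^{(i+1)(\kappa+1)-iq}\Big),
\]
and the series converges.
\end{proof}

\begin{theorem}\label{t:state}
Let $\cA$ be a unital C*-algebra with a finite generating set $G$. There is a faithful state $\phi$ on $\cA$ with the following property. For all $k,d\in\N$ and $f=f^*\in\CG_k$ there is $p\in\R[t]_d$ such that $\phi(p(f)^2)=1$ and
\[
\phi\big(p(f)fp(f)\big)\le f_{\min}+24\,\rho\Big(\frac d{12N_k}\Big)(f_{\max}-f_{\min}).
\]
\end{theorem}

\begin{proof}
The set $B_k=\{g\in\CG_k\colon0\preceq g\preceq1\}$ is a ball of radius $\frac12$ in a real normed space of dimension $N_k$. By comparing volumes, it contains a $2^{-j}$-net $F_{kj}$ with at most $(1+2^j)^{N_k}\le2^{(j+1)N_k}$ points. For each such point $g$ choose a state $\omega_g$ with $\omega_g(g)=g_{\min}$, and set
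\[
\phi=\sum_{k,j\ge1}\frac{2^{-k-j}}{|F_{kj}|}\sum_{g\in F_{kj}}\omega_g .
\]
Every self-adjoint $f\in\cA$ satisfies
\begin{equation}\label{e:net}
\omega_g(f)\le f_{\min}+2\|f-g\|.
\end{equation}
If $a\succeq0$ has norm one, then some net point $g$ is within $\frac14$ of $1-a$, and \eqref{e:net} gives $\omega_g(a)\ge\frac12$. Hence $\phi$ is faithful.

For the estimate we may assume that $f$ is not scalar, that $f_{\min}=0$ and $f_{\max}=1$, and that $k$ is minimal with $f\in\CG_k$. Then $\CG_0\subsetneq\dots\subsetneq\CG_k$, so $N_k\ge k+1$. Given $0<t\le\frac12$, choose $j\ge3$ with $2^{2-j}\le t<2^{3-j}$, and $g\in F_{kj}$ within $2^{-j}$ of $f$. By \eqref{e:net} we have $\omega_g(f)\le t/2$. By Markov's inequality, the distribution of $f$ in $\omega_g$ gives mass at least $\frac12$ to $[0,t]$. Its distribution $\mu$ in $\phi$ therefore satisfies
\begin{equation}\label{e:mass}
\mu([0,t])\ge2^{-1-k-j-(j+1)N_k}\ge2^{-3jN_k}\ge(t/8)^{3N_k}\ge t^{12N_k}.
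\end{equation}
Now apply Lemma~\ref{l:uni}(a).
\end{proof}

In particular, if $f_{\min}\le-\eps(f_{\max}-f_{\min})<0$ with $0<\eps\le1$, then a polynomial $p$ of degree $O(N_k\eps^{-1/2}\log(2/\eps))$ witnesses that $f\not\succeq0$. This is a degree bound for the positivity criterion of \citet[Theorem 1]{kmmv}.

Some care in the choice of states is needed even for convergence. In the February 2024 version of that paper, the criterion is stated for any separating sequence in which each state is dominated by a multiple of the next. This hypothesis is too weak. On $C([-1,1])$ with $G=\{x\}$, the faithful states
\[
\phi_d(a)=(1-\eps_d)\int_0^1a\,dx+\frac{\eps_d}2\int_{-1}^1a\,dx
\]
satisfy it. Yet if each $\eps_d>0$ is small enough, then $\phi_d(h^*xh)\ge0$ whenever $\deg h\le d$. The criterion and its proof are valid for sequences converging to a faithful state, which includes the weighted sums used in that paper.

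\section{Optimal rates for upper bound hierarchies}

For a state $\phi$ and $f=f^*$, let $\M_{G,d}(f\,\phi)$ be the matrix with entries $\phi(u^*fv)$, where $u,v$ range over the words of length at most $d$ in $G\cup G^*$.

\subsection{Hierarchies of generalized eigenvalue problems}

The multivariate and univariate bounds of \citet{kmmv} are
\begin{align*}
\lambda_d(f,\phi)&=\max\{\lambda\colon\M_{G,d}(f\,\phi)\succeq\lambda\M_{G,d}(1\,\phi)\}\\
&=\min\{\phi(h^*fh)\colon h\in\CG_d,\ \phi(h^*h)=1\},\\
\eta_d(f,\phi)&=\min\{\phi(p(f)fp(f))\colon p\in\R[t]_d,\ \phi(p(f)^2)=1\}.
\end{align*}
Both lie in $[f_{\min},f_{\max}]$, and for a fixed state both are nonincreasing in $d$.

\begin{corollary}\label{c:rate}
Let $\phi$ be the state from Theorem~\ref{t:state}. With an absolute constant $C$, every $f=f^*\in\CG_k$ satisfies, for all $d\in\N$,
\begin{align*}
\eta_d(f,\phi)-f_{\min}&\le C\rho\big(d/N_k\big)(f_{\max}-f_{\min}),\\
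\lambda_d(f,\phi)-f_{\min}&\le C\rho\big(d/(kN_k)\big)(f_{\max}-f_{\min}).
\end{align*}
\end{corollary}

\begin{proof}
The first bound is Theorem~\ref{t:state}. For $d\ge k$, the second follows from $\lambda_d\le\eta_{\lfloor d/k\rfloor}$ and $\lfloor d/k\rfloor\ge d/(2k)$. For $d<k$ it holds as soon as $C\rho(1)\ge1$.
\end{proof}

If $|G|\le n$ and $k=1$, then $N_1\le2n+1$, so both relative errors are $O(\rho(d/n))$. In the rest of this section we show that this cannot be improved. The following lemma lets us handle all states at once.

\begin{lemma}\label{l:count}
Let $\cA\subset\cB(\cH)$, let $p_1,\dots,p_M\in\cB(\cH)$ be mutually orthogonal projections with sum $p$, and assume $\dim(p\,\CG_d)<M/2$. For every state $\phi$ on $\cA$ there is an index $i$ such that, for all $f=f^*\in\cA$ and $\delta>0$,
\[
f-f_{\min}\succeq\delta(1-p_i)\quad\Longrightarrow\quad\lambda_d(f,\phi)\ge f_{\min}+\delta/2.
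\]
\end{lemma}

\begin{proof}
Extend $\phi$ to a state on $\cB(\cH)$, with Gelfand-Naimark-Segal (GNS) representation $\pi$ and cyclic vector $\Omega$. Let $R$ be the projection onto $\pi(p\,\CG_d)\Omega$. Since $\sum_i\tr(R\pi(p_i)R)=\operatorname{rank}R<M/2$, some $i$ has $\|R\pi(p_i)R\|<\frac12$. If $h\in\CG_d$ and $\phi(h^*h)=1$, then $v=\pi(ph)\Omega$ lies in the range of $R$ and $\|v\|\le1$. Hence $\phi(h^*p_ih)=\langle\pi(p_i)v,v\rangle<\frac12$, and the implication follows.
\end{proof}

\subsection{Algebras with hidden labels}\label{s:labels}

We construct direct sums of operators indexed by labels $y\in\{\pm1\}^r$. A linear objective will single out any prescribed label, with an energy gap of order $\ell^{-2}$. On the other hand, words of length up to a small multiple of $\ell r$ will span a space too small to separate the labels. The factor $r$ produces the logarithm.

The construction borrows four ideas from quantum computing: clock Hamiltonians and phase estimation \citep{ksv}, fingerprinting \citep{bcww}, and the polynomial method \citep{beals}. What we need from them is proved below.

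\paragraph{The routine.}
Fix an integer $q\ge250$. For an integer $b\ge4$ put $m=4^b$ and $r=qb$. Let $Y\subset\{\pm1\}^r$ be a maximal set with $|y\cdot y'|\le r/2$ for all distinct $y,y'\in Y$. By Hoeffding's inequality, each $y$ excludes at most a fraction $2e^{-r/8}$ of the cube. Hence
\begin{equation}\label{e:code}
|Y|\ge\tfrac12e^{r/8}.
\end{equation}
We index the coordinates of $y$ by pairs $(j,l)$ with $1\le j\le q$ and $0\le l<b$. Let $\cK$ have the orthonormal basis $|j,l,x\rangle$, where $0\le x<m$. Write $x_l$ for the coefficient of $2^l$ in the binary expansion of $x$, and define
\begin{gather*}
e=r^{-1/2}\sum_{j,l}|j,l,0\rangle,\qquad
Q(y)|j,l,x\rangle=y_{jl}(-1)^{x_l}|j,l,x\rangle,\\
S|j,l,x\rangle=|j,l,x+1\bmod m\rangle .
\end{gather*}
Let $\zeta=\exp(2\pi\mathrm i/m)$. For $1\le t<m$, let $P_{jt}$ project onto the vectors with first index $j$ in the sum of the eigenspaces of $S$ for $\zeta^t,\dots,\zeta^{m-1}$. For $z$ in the torus $\T^q$, the operators
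\[
Z_t=1+\sum_j(z_j-1)P_{jt}
\]
are commuting unitaries. Put $Z=Z_1\cdots Z_{m-1}$, $W=Z^*Q(y)Z$ and $e'=We$. The operator $W$ is a self-adjoint unitary, so $\langle e,e'\rangle$ is real.

We say that $z$ \emph{encodes} $a\in Y$ if $z_j=\zeta^{\theta_j}$ with integers $0\le\theta_j<m$ such that $a_{jl}=(-1)^{(\theta_j)_l}$ for all $j,l$. This prescribes only $\theta_j$ modulo $2^b$. So the points encoding a given $a$ are $2\pi2^{-b}$-dense in $\T^q$ for the maximum metric. At such a point, $Z$ acts as $S^{\theta_j}$ on vectors with first index $j$, and therefore
\begin{equation}\label{e:overlap}
\langle e,e'\rangle=a\cdot y/r .
\end{equation}

An \emph{instruction} is a pair $(U,\Pi)$ consisting of a unitary and a projection. We call $(1,1-ee^*)$ the \emph{test}, $(Q(y),0)$ the \emph{query}, and $(1,0)$ \emph{idle}. The \emph{routine} is the following list of $4m$ instructions:
\[
\text{test},\quad (Z_t,0)_{t=1}^{m-1},\quad m\text{ idle},\quad\text{query},\quad m\text{ idle},\quad (Z_t^*,0)_{t=1}^{m-1}.
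\]

\paragraph{The algebra.}
Take finitely or infinitely many \emph{levels} $k=1,2,\dots$. Level $k$ has a parameter $b_k\ge4$, with associated $m_k,r_k,Y_k,\cK_k,e_k,e_k',W_k$, and a spacing $\sigma_k$ that is a power of two. Put
\[
\ell_k=4m_k\sigma_k,\qquad d_k=\lfloor\ell_kr_k/1600\rfloor .
\]
We require $\sigma_1=2$ and $\sigma_{k+1}>4d_k$. This implies $\sigma_{k+1}>\ell_k$.

Fix $z\in\T^q$ and $y=(y_k)_k\in\prod_kY_k$. We assign to each site $t\in\Z$ an instruction $(U_t,\Pi_t)$ on the tensor product $\bigotimes_k\cK_k$, taken with respect to the vectors $e_k$. The sites $t\equiv\sigma_k/2\pmod{\sigma_k}$ belong to level $k$; these sets are disjoint. Along them the $k$th routine is repeated periodically, acting on the factor $\cK_k$, with its tests at $\sigma_k/2+\ell_k\Z$. All other sites are idle. Define $H(z,y)$ on $\ell^2(\Z,\bigotimes_k\cK_k)$ by
\[
\langle H(z,y)\psi,\psi\rangle=\sum_{t\in\Z}\Big(\|\psi_t-U_t\psi_{t-1}\|^2+\|\Pi_t\psi_t\|^2\Big).
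\]
Then $0\preceq H(z,y)\preceq5$. This operator is block tridiagonal, with blocks $2+\Pi_t$, $-U_t$ and $-U_t^*$. Each $U_t$ is affine in $z$ or in $\bar z$, so
\[
H(z):=\bigoplus_yH(z,y)=g_0+\sum_{j=1}^q(z_jg_j+\bar z_jg_j^*)
\]
for bounded operators $g_j$ that do not depend on $z$. Our algebra is the unital C*-algebra generated by $G=\{g_0,\dots,g_q\}$.

\begin{lemma}\label{l:dim}
For every level $k$,
\[
\dim\CG_{d_k}\le C_k\,r_k^5\exp(r_k/15),\qquad\text{where }C_k=2\sigma_k^3\prod_{i<k}(r_im_i)^2|Y_i|.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ from $b,m,r,\sigma,\ell,d$. The $(t,t')$ block of a word of length at most $d$ is a sum of products of blocks of generators. The sum runs over walks from $t$ to $t'$ with at most $d$ steps, each equal to $0$ or $\pm1$. Every block of a generator acts on a single tensor factor.

In such a product, $y_k$ enters only through copies of $Q(y_k)$. Suppose that two successive copies are fewer than $m\sigma$ steps apart. Between them the walk stays among the idle instructions surrounding the query, as far as level $k$ is concerned. The blocks between them thus act trivially on $\cK_k$, and the two copies cancel because $Q(y_k)^2=1$. At most $1+d/(m\sigma)\le r/200$ copies survive. Every matrix entry is therefore a polynomial in $y_k\in\{\pm1\}^r$ of degree at most $r/200$. These polynomials form a space of dimension
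\[
\sum_{i\le r/200}\binom ri\le\exp\Big(\frac{1+\log200}{200}\,r\Big)\le\exp(r/30).
\]

Let $h$ be a formal $\star$-polynomial of degree at most $d$. Block row $t$ of its evaluation has at most $2d+1$ nonzero blocks, and involves only the instructions in $[t-d,t+d]$. Those of levels at most $k$ are determined by $t$ modulo $\ell$ and by $y_1,\dots,y_k$. The sites of higher levels are multiples of $\sigma_{k+1}/2>2d$, so the window contains at most one of them. The tensor factor on which that instruction acts splits, independently of $z$, into orthogonal subspaces on which it is one of the $2q+3$ scalar instructions
\[
(\pm1,0),\qquad(z_j,0),\qquad(\bar z_j,0),\qquad(1,1).
\]
So every block row is a direct sum of copies of rows from a list of at most $\ell(2d+1)(2q+3)$ model rows. A model row is specified by $t$ modulo $\ell$, the position of the scalar instruction, and its type. Its blocks act on $\cK_1\otimes\dots\otimes\cK_k$, and their entries are functions of $y_1,\dots,y_k$ obeying the degree bound above.

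The model rows depend linearly on $h$, and $h$ evaluates to zero if they all vanish. Hence
\[
\dim\CG_d\le\ell(2d+1)^2(2q+3)\prod_{i\le k}(r_im_i)^2\prod_{i<k}|Y_i|\cdot\exp(r/30).
\]
Since $2d+1\le\sigma mr/2$ and $2q+3\le2r$, this is at most $C_km^5r^5\exp(r/30)$. Finally, $m^5\le\exp(7b)\le\exp(r/30)$.
\end{proof}

To study the spectrum of $H(z,y)$, define unitaries $\Gamma_t$ by $\Gamma_0=1$ and $\Gamma_t=U_t\Gamma_{t-1}$ for all $t\in\Z$. The substitution $\psi_t=\Gamma_t\chi_t$ shows that
\begin{equation}\label{e:gauge}
H(z,y)\ \text{ is unitarily equivalent to }\ \Delta+\sum_kV_k ,
\end{equation}
where $\langle\Delta\chi,\chi\rangle=\sum_t\|\chi_t-\chi_{t-1}\|^2$, and $V_k$ is supported on the tests of level $k$. At the site $\sigma_k/2+i\ell_k$, the $k$th factor of $\Gamma_t$ is $W_k^i$. So $V_k$ acts there on $\cK_k$ as $1-e_ke_k^*$ for even $i$, and as $1-e_k'(e_k')^*$ for odd $i$.

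\begin{lemma}\label{l:gap}
Let $z$ encode $a\in Y_k$, and consider $\Delta+V_k$ on $\ell^2(\Z,\cK_k)$. If $y_k=a$, then $e_k'=e_k$ and the minimum of the spectrum is $0$. If $y_k\ne a$, then $\Delta+V_k\succeq1/(8\ell_k^2)$.
\end{lemma}

\begin{proof}
We drop the index $k$. If $y=a$, then $e'=e$ by \eqref{e:overlap}, and long truncations of the constant function $e$ have Rayleigh quotient tending to $0$.

If $y\ne a$, then $|\langle e,e'\rangle|\le\frac12$. So the projections $\Pi,\Pi'$ at consecutive tests $s,s+\ell$ satisfy $\Pi+\Pi'\succeq\frac12$. For $s\le t<s+\ell$, the triangle and Cauchy-Schwarz inequalities give
\[
\tfrac12\|\chi_t\|^2\le\|\Pi\chi_t\|^2+\|\Pi'\chi_t\|^2
\le(\ell+1)\Big(\|\Pi\chi_s\|^2+\|\Pi'\chi_{s+\ell}\|^2+\sum_{i=s+1}^{s+\ell}\|\chi_i-\chi_{i-1}\|^2\Big).
\]
Summing over $t$ and $s$ yields $\frac12\|\chi\|^2\le2\ell(\ell+1)\langle(\Delta+V)\chi,\chi\rangle$.
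\end{proof}

\subsection{Lower bounds for arbitrary states}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge252$, and consider the inequality
\begin{equation}\label{e:lower}
\eta_d(f,\phi_d)\ge\lambda_d(f,\phi_d)\ge f_{\min}+c\,\rho(d/n)
\end{equation}
for objectives $f\in\CG_1$ with $0\preceq f\preceq1$.
\begin{enumerate}
\item[(i)] There is a unital C*-algebra with a generating set $G$, $|G|\le n$, such that for every $d\in\N$ and every state $\phi_d$, some objective satisfies \eqref{e:lower}.
\item[(ii)] There is a unital C*-algebra with a generating set $G$, $|G|\le n$, such that for every sequence of states $(\phi_d)_d$, a single objective satisfies \eqref{e:lower} for infinitely many $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in \eqref{e:lower} holds because $f$ has degree one. After rescaling, it suffices to find objectives with $0\preceq f\preceq9$. Let $q=n-2$.

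(i) For each $b\ge4$ take the construction of Section~\ref{s:labels} with a single level, so that $\ell_1=8m$ and $d_1=\lfloor qb4^b/200\rfloor$. Form the direct sums of the generators over all $b$, and add the unitary generator $u$ that equals $u_b=\exp(\mathrm i/b)$ on the $b$th summand.

Given $d$, take the least $b\ge4$ with $d\le qb4^b/200$. For $a\in Y$, let $p_a$ project onto the summand with parameter $b$ and label $a$, and let $p=\sum_ap_a$. Since $u$ is scalar on the range of $p$ and $r\ge1000$, Lemma~\ref{l:dim} and \eqref{e:code} give
\[
\dim(p\,\CG_d)\le16r^5\exp(r/15)<\tfrac14\exp(r/8)\le|Y|/2 .
\]
Let $a$ be the label that Lemma~\ref{l:count} provides for $\phi_d$. Let $z$ encode $a$, and put
\[
f=H(z)+2-\bar u_bu-u_bu^*=H(z)+(u-u_b)^*(u-u_b).
\]
For $b'\ne b$ we have $|u_{b'}-u_b|\ge2/(\pi b(b+1))\ge1/m$. Together with \eqref{e:gauge} and Lemma~\ref{l:gap}, this gives $f_{\min}=0$ and $f\succeq(1-p_a)/(512m^2)$. Therefore $\lambda_d(f,\phi_d)\ge1/(1024m^2)$.

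It remains to bound $m$. Put $x=d/n$, and note that $\log(1+x)\le2b$. If $b>4$, minimality gives $(b-1)4^{b-1}<400x$, and so $m\le6400x/\log(1+x)$. The last inequality also holds for $b=4$. This proves (i).

(ii) We use infinitely many levels, chosen inductively. Let $E_k(z,y)$ be the minimum of the spectrum of
\[
H_k=\Delta+V_1+\dots+V_k\quad\text{on }\ell^2(\Z,\cK_1\otimes\dots\otimes\cK_k).
\]
It is continuous in $z$, depends only on $y_1,\dots,y_k$, and is nondecreasing in $k$. By \eqref{e:gauge}, $H(z,y)\succeq E_k(z,y)$.

\emph{Step 1: positive ground states.}
In $\R^{\dim\cK_i}$ let $v_i$ be the normalized all-ones vector, and fix a unit vector $w_i\perp v_i$. The angle $\alpha_i=\arccos\langle e_i,e_i'\rangle$ is continuous in $z$. In a suitable orthonormal basis of $\cK_i$,
\[
e_i=v_i,\qquad e_i'=\cos\alpha_i\,v_i+\sin\alpha_i\,w_i .
\]
Suppose that these coordinates of $e_i'$ are positive for all $i\le k$. Then $H_k$ is an irreducible real symmetric matrix with nonpositive off-diagonal entries. It is indexed by pairs $x=(t,\iota)$, where $\iota$ labels the product basis, and it has period $2\ell_k$ in $t$. By the Perron-Frobenius theorem it has a unique positive $2\ell_k$-periodic eigenfunction $\Psi$ with $\min\Psi=1$, and $\Psi$ depends continuously on the angles. Call $(z,y)$ \emph{$k$-flat} if the positivity assumption holds and $\max\Psi<2$. This is an open condition on $z$. For $k=0$ we take $\Psi=1$, and every $z$ is $0$-flat.

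Let $(z,y)$ be $k$-flat, and let $E$ be the eigenvalue of $\Psi$. For a finitely supported function $\xi$ with values in any Hilbert space, expanding the squares gives the usual ground state identity
\begin{equation}\label{e:ground}
\langle(H_k-E)\Psi\xi,\Psi\xi\rangle=\frac12\sum_{x\ne x'}|(H_k)_{xx'}|\,\Psi(x)\Psi(x')\,\|\xi(x)-\xi(x')\|^2 .
\end{equation}
So $H_k\succeq E$. Taking for $\xi$ the indicator of $\{|t|\le T\}$ and letting $T\to\infty$ shows that $E=E_k(z,y)$.

Now tensor these trial functions with a unit vector in the remaining factors. The potential $\sum_{i>k}V_i$ has norm at most one, and is supported on a set of sites of density at most $2/\sigma_{k+1}$. Since $1\le\Psi^2<4$, we obtain
\begin{equation}\label{e:tail}
H(z,y)_{\min}\le E_k(z,y)+8/\sigma_{k+1}.
\end{equation}

Next suppose in addition that $z$ encodes an element of $Y_{k+1}$ other than $y_{k+1}$. Apply \eqref{e:ground} to $\cK_{k+1}$-valued $\xi$, and keep only the terms joining $(t,\iota)$ to $(t\pm1,\iota)$. By Lemma~\ref{l:gap},
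\[
\langle(H_{k+1}-E)\Psi\xi,\Psi\xi\rangle\ge\sum_\iota\big\langle(\Delta+V_{k+1})\xi(\cdot,\iota),\xi(\cdot,\iota)\big\rangle\ge\frac{\|\xi\|^2}{8\ell_{k+1}^2}.
\]
As $\|\Psi\xi\|^2\le4\|\xi\|^2$, it follows that
\begin{equation}\label{e:raise}
E_{k+1}(z,y)\ge E_k(z,y)+1/(32\ell_{k+1}^2).
\end{equation}

\emph{Step 2: choice of the levels.}
Put $\delta_k=1/(100\ell_k^2)$ and $Y^k=Y_1\times\dots\times Y_k$. We choose the levels together with nonempty open sets $O_a\subset\T^q$, $a\in Y^k$, so that $\overline{O_{(a,a')}}\subset O_a$ and every $z\in O_a$ satisfies
\begin{equation}\label{e:induct}
(z,a)\text{ is $k$-flat},\qquad E_k(z,y)>E_k(z,a)+2\delta_k\quad\text{for all }y\in Y^k\setminus\{a\}.
\end{equation}
Start with $O_\emptyset=\T^q$ and $\sigma_1=2$. Suppose that the first $k$ levels are chosen. If $k\ge1$, take a power of two $\sigma_{k+1}>\max\{4d_k,8/\delta_k\}$. This fixes the constant $C_{k+1}$ of Lemma~\ref{l:dim}. Then take $b_{k+1}$ so large that every $O_a$, $a\in Y^k$, contains a point encoding each element of $Y_{k+1}$, and that
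\begin{equation}\label{e:large}
C_{k+1}r_{k+1}^5\exp(r_{k+1}/15)<\tfrac14\exp(r_{k+1}/8),\qquad\log(1+d_{k+1})\le2b_{k+1}.
\end{equation}

Let $z\in O_a$ encode $a'\in Y_{k+1}$. For the label $(a,a')$ we have $\alpha_{k+1}=0$, so $\Psi\otimes v_{k+1}$ is a positive periodic eigenfunction of $H_{k+1}$. Hence $(z,(a,a'))$ is $(k+1)$-flat, and $E_{k+1}(z,(a,a'))=E_k(z,a)$. Any other label $(y,y')\in Y^{k+1}$ has $E_{k+1}>E_k(z,a)+2\delta_{k+1}$. This follows from \eqref{e:induct} if $y\ne a$, and from \eqref{e:raise} if $y=a$. So \eqref{e:induct} holds at $z$ for $(a,a')$. Both conditions are open, and we take for $O_{(a,a')}$ a small neighborhood of $z$. This defines the algebra, without reference to any state.

\emph{Step 3: choice of the objective.}
For $a\in Y^k$, let $p_a$ project onto the summands whose label begins with $a$. For $z\in O_a$, \eqref{e:tail} gives $H(z)_{\min}\le E_k(z,a)+\delta_k$. With \eqref{e:induct} we get
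\begin{equation}\label{e:sep}
H(z)-H(z)_{\min}\succeq\delta_k(1-p_a).
\end{equation}
Let states $\phi_d$ be given. Having chosen $a_1,\dots,a_{k-1}$, apply Lemma~\ref{l:count} to $\phi_{d_k}$ and the projections $p_{(a_1,\dots,a_{k-1},a')}$, $a'\in Y_k$. Its hypothesis holds by Lemma~\ref{l:dim}, \eqref{e:code} and \eqref{e:large}. Let $a_k$ be the resulting index. By compactness some $z$ lies in all the sets $O_{(a_1,\dots,a_k)}$. By \eqref{e:sep}, the objective $f=H(z)$ satisfies
\[
\lambda_{d_k}(f,\phi_{d_k})\ge f_{\min}+1/(200\ell_k^2)\quad\text{for all }k.
\]
Finally, \eqref{e:large} gives $1/\ell_k\ge r_k/(3200d_k)\ge q\log(1+d_k)/(6400d_k)$, and \eqref{e:lower} follows.
\end{proof}

In part (ii) one cannot replace infinitely many $d$ by all large $d$. Indeed, let $\mu$ satisfy \eqref{e:mass} and put $\kappa=12N_k+1$. The sequence $d^{2\kappa}\mu([0,d^{-2}])$ is unbounded, so for infinitely many $d$ it exceeds all its earlier terms. For such $d$ and $1\le s\le d^2$, comparison with the term of index $\lfloor d/\sqrt s\rfloor$ verifies the hypothesis of Lemma~\ref{l:uni}(b) with $K=4^\kappa$. Thus the state of Theorem~\ref{t:state} gives error $O(1/d^2)$ along a subsequence that depends on $f$.

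\section{Explicit states}

Let $\cC$ be the universal C*-algebra of the free group, with unitary generators $u_1,\dots,u_n$. Write $\cC_d$ for the span of the words of length at most $d$. The \emph{Haar states} of \citet{kmmv} are
\[
\psi_d(w)=\frac{2^d}{2^d-1}\sum_{m=1}^d\frac{2^{-m}}m\int_{\unit m^n}\tr w(U)\,dU .
\]
Their values on words are rational, and can be computed with the formula of \citet[Corollary 2.4]{cs}.

\subsection{Hierarchies from Haar integration}

We first show that every finite-dimensional irreducible representation is approximately contained in the low degree part of the GNS space of $\psi_d$. In the next lemma and its proof, all constants depend only on $X$.

\begin{lemma}\label{l:inter}
Let $X\in\unit D^n$ be an irreducible tuple, and let $(\pi,\cH,\Omega)$ be the GNS representation of $\psi_d$. There are constants $C,\nu_0$ such that for all $d\ge\nu\ge\nu_0$ there is an isometry $V\colon\C^D\to\cH$ with range in $\pi(\cC_\nu)\Omega$ and
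\[
\|\pi(u_j)V-VX_j\|\le C/\nu,\qquad j=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Consider the $D\times D$ matrix with entries in $\cC_1$
\[
\Lambda=\frac1{4n}\sum_j\big(2-\overline{X_j}\otimes u_j-X_j^{\mathsf T}\otimes u_j^*\big),\qquad0\preceq\Lambda\preceq1 .
\]
For unitaries $U_j$ on a Hilbert space $\cK$, identify $\C^D\otimes\cK$ with the linear maps $V\colon\C^D\to\cK$ under the Hilbert-Schmidt norm. Then $\langle\Lambda(U)V,V\rangle=\frac1{4n}\sum_j\|U_jV-VX_j\|_2^2$.

\emph{Step 1: passing to isometries.}
Suppose that $\|V\|_2^2=D$ and that $V$ has Rayleigh quotient at most $\eps^2$. Since $V^*V=(U_jV)^*(U_jV)$, we have $V^*V-X_j^*V^*VX_j=O(\eps)$. By Schur's lemma, the map $A\mapsto(A-X_j^*AX_j)_j$ is injective on traceless matrices. So $V^*V=1+O(\eps)$. For small $\eps$, the isometry $V'=V(V^*V)^{-1/2}$ has the same range as $V$ and satisfies $\|U_jV'-V'X_j\|=O(\eps)$.

\emph{Step 2: small eigenvalues.}
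Let $\mu_m$ be the expected normalized eigenvalue distribution of $\Lambda(U)$ for Haar distributed $U\in\unit m^n$, and put $\beta=(n-1)D^2+1$. We claim that for $0<\eps\le1$,
\begin{equation}\label{e:two}
\mu_D([0,\eps^2])\ge c\eps^\beta,\qquad\mu_m([0,\eps^2])\le C\eps^\beta\quad\text{for all }m .
\end{equation}
If $n=1$, then $D=1$ and each $\mu_m$ is the arcsine law, so the claim holds. Let $n\ge2$. It suffices to treat small $\eps$.

The conjugation orbit of $X$ is a compact submanifold of $\unit D^n$ of dimension $D^2-1$, hence of codimension $\beta$. Its $\eps$-neighborhood in operator norm has measure at least $c\eps^\beta$. On this neighborhood $\Lambda(U)$ has an eigenvalue at most $\eps^2$, as one sees by taking for $V$ the conjugating unitary. This proves the first bound.

For the second, suppose that $\Lambda(U)$ has an eigenvalue at most $\eps^2$. By Step 1, $m\ge D$ and some isometry $V\colon\C^D\to\C^m$ satisfies $\|U_jV-VX_j\|=O(\eps)$ for all $j$. After multiplying by a phase, its top left entry is real. Given the previous columns, the $i$th column of an isometry ranges over a sphere of dimension $2(m-i)+1$. These dimensions add up to $M=2mD-D^2\ge D^2$.

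We use two standard volume estimates, with an absolute constant $C_0$. The unit sphere of dimension $k$ has an $\eps$-net of size at most $C_0^{k+1}\eps^{-k}$, and a ball of radius $\eps$ covers at most a fraction $(C_0\eps)^k$ of it. Apply the first estimate column by column, each time in the orthogonal complement of the net vectors already chosen. The real entry lowers the dimension of the first sphere by one. We get at most $C^M\eps^{1-M}$ isometries, one of which is within $O(\eps)$ of $V$. For a fixed isometry $V_0$, the second estimate applied to the successive columns of $U_jV_0$ bounds the probability of $\|U_jV_0-V_0X_j\|=O(\eps)$ by $(C\eps)^M$. We may assume $C\ge1$. Independence of the $U_j$ and a union bound give
\[
\mu_m([0,\eps^2])\le C^M\eps^{1-M}(C\eps)^{nM}\le\eps(C^3\eps)^{(n-1)M}\le\eps(C^3\eps)^{(n-1)D^2}
\]
once $C^3\eps\le1$. This proves \eqref{e:two}.

\emph{Step 3: conclusion.}
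The distribution $\mu$ of $\Lambda$ in the state $\frac1D\tr\otimes\psi_d$ is a convex combination of the $\mu_m$. For $d\ge D$, the weight of $\mu_D$ is at least $2^{-D}$. So $\mu([0,t])$ is comparable to $t^{\beta/2}$ on $[0,1]$, uniformly in $d$. Lemma~\ref{l:uni}(b) gives $p\in\R[t]_\nu$ with $\int p^2d\mu=1$ and $\int tp^2d\mu=O(\nu^{-2})$.

Put $U_j=\pi(u_j)$ and $V_i=p(\Lambda(U))(\mathbf e_i\otimes\Omega)$, where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis. The two integrals are the averages over $i$ of $\|V_i\|_2^2$ and $\langle\Lambda(U)V_i,V_i\rangle$. So some $V_i\ne0$ has Rayleigh quotient $O(\nu^{-2})$. Its range lies in $\pi(\cC_\nu)\Omega$, and Step 1 finishes the proof.
\end{proof}

Now let $\cA$ be the minimal tensor product of $s$ copies of $\cC$, generated by its $sn$ canonical unitaries, and let $\phi_d=\psi_d^{\otimes s}$. We say that $f$ has a \emph{finite-dimensional minimizer} if $f_{\min}$ is an eigenvalue of $(\pi_1\otimes\dots\otimes\pi_s)(f)$ for some finite-dimensional representations $\pi_i$ of $\cC$.

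\begin{theorem}\label{t:haar}
Let $f=f^*\in\CG$. If $s=1$, or if $f$ has a finite-dimensional minimizer, then
\[
\lambda_d(f,\phi_d)-f_{\min}=O(1/d^2),\qquad\eta_d(f,\phi_d)-f_{\min}=O(\log^2d/d^2),
\]
with constants depending on $f$, $n$ and $s$. The first rate is sharp for all $n$ and $s$.
\end{theorem}

\begin{proof}
For $s=1$ a finite-dimensional minimizer always exists. This is known, cf.\ \citet{fnt}, and we recall the argument. Let $f\in\cC_k$, and choose a representation $\pi$ and a unit vector $\xi$ with $\langle\pi(f)\xi,\xi\rangle=f_{\min}$. The space $\cK=\pi(\cC_k)\xi$ is finite-dimensional, so the restriction of $\pi(u_j)$ to $\cK\cap\pi(u_j)^*\cK$ extends to a unitary $X_j$ on $\cK$. By induction, $w(X)\xi=\pi(w)\xi$ for words of length at most $k$. Hence $\langle f(X)\xi,\xi\rangle=f_{\min}$.

Now let $s$ be arbitrary. After decomposing the representations, we have irreducible tuples $X^{(i)}\in\unit{D_i}^n$ and a unit vector $\xi$ with $f(X^{(1)},\dots,X^{(s)})\xi=f_{\min}\xi$. For large $d$, apply Lemma~\ref{l:inter} with $\nu=\lfloor d/s\rfloor$ to get isometries $V_1,\dots,V_s$. The unit vector $v=(V_1\otimes\dots\otimes V_s)\xi$ lies in $\pi^{\otimes s}(\CG_d)\Omega^{\otimes s}$, so
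\[
\lambda_d(f,\phi_d)\le\langle\pi^{\otimes s}(f)v,v\rangle .
\]

Fix $i,j$. The isometries $A=\pi(u_j)V_i$ and $B=V_iX_j^{(i)}$ differ by $O(1/d)$. The operator $T=BA^*+(1-BB^*)(1-AA^*)$ satisfies $T=1+O(1/d)$, $TA=B$ and $T^*TA=A$. So the unitary $T(T^*T)^{-1/2}$ maps $A$ to $B$, and equals $\exp(\mathrm iK_{ij})$ for a self-adjoint $K_{ij}$ of norm $O(1/d)$.

For $\theta\in\R$, evaluate $f$ at the unitaries $\exp(\mathrm i\theta K_{ij})\pi(u_j)$, acting on the $i$th factor of $\cH^{\otimes s}$. Let $F(\theta)$ be the expectation of the result in $v$. These unitaries define a representation of $\cA$, so $F\ge f_{\min}$ on $\R$. At $\theta=1$ the $V_i$ are exact intertwiners, so $F(1)=f_{\min}$, and therefore $F'(1)=0$. Differentiating each word twice gives $|F''|=O(1/d^2)$. Hence $\lambda_d(f,\phi_d)\le F(0)=f_{\min}+O(1/d^2)$.

For the second rate we may assume $f_{\min}=0$ and $f_{\max}=1$. The least eigenvalue of $f(U^{(1)},\dots,U^{(s)})$ is a Lipschitz function on $\prod_i\unit{D_i}^n$ that vanishes at the minimizer. For $d\ge\max_iD_i$, the distribution of $f$ in $\phi_d$ thus gives $[0,t]$ mass at least $ct^{n\sum_iD_i^2}$ for $t\le1$, with $c>0$ independent of $d$. So Lemma~\ref{l:uni}(a) applies with $\kappa$ independent of $d$.

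For sharpness take $f=(u+u^*)/2$ for one generator $u$, so that $f_{\min}=-1$. Write $h\in\CG_d$ as $\sum_{i=-d}^dh_i$ according to the total exponent of $u$. The state $\phi_d$ is invariant under $u\mapsto\zeta u$ for $\zeta\in\T$, so elements with different exponents are orthogonal in its GNS space. With $x_i=\phi_d(h_i^*h_i)^{1/2}$, the largest eigenvalue of the path on $2d+1$ vertices gives
\[
|\phi_d(h^*fh)|\le\sum_{i=-d}^{d-1}x_ix_{i+1}\le\cos\Big(\frac\pi{2d+2}\Big)\phi_d(h^*h).
\]
Hence $\lambda_d(f,\phi_d)-f_{\min}\ge1-\cos(\pi/(2d+2))$.
\end{proof}

\subsection{Bell inequalities}

We apply Theorem~\ref{t:haar} to Bell expressions with any numbers of parties, settings and outcomes. For a measurement with $o$ outcomes, reserve generators $u_1,\dots,u_{o-1}$ of the corresponding party, put $u_o=1$, and define
\[
K_a=\frac{1+u_a}2\cdot\frac{1-u_{a-1}}2\cdots\frac{1-u_1}2,\qquad E_a=K_a^*K_a,\qquad a=1,\dots,o.
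\]
The $E_a$ are positive and sum to $1$. Every projective measurement $(P_a)_a$ arises in this way, from $u_a=2P_a-1$ for $a<o$. Let $f\in\cA$ be the negative of the Bell expression evaluated at these operators. The finite-dimensional representations of $\cC$ are jointly faithful \citep[Theorem 7]{choi}, and finite-dimensional measurements dilate to finite-dimensional projective ones. So $-f_{\min}$ is the \emph{quantum value}, that is, the supremum over finite-dimensional tensor product strategies.

\begin{corollary}
If the quantum value of a Bell expression is attained by a finite-dimensional strategy, then $-\lambda_d(f,\phi_d)$ approaches it from below with error $O(1/d^2)$. On the other hand, no algorithm computes, for every rational bipartite Bell expression, an order $d$ with $\lambda_d(f,\phi_d)\le f_{\min}+\frac14$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{t:haar}. For the second, \citet{mipre} compute from any Turing machine a two-player game whose quantum value is $1$ if the machine halts, and at most $\frac12$ otherwise. With $d$ as in the statement, $\lambda_d(f,\phi_d)\le-\frac34$ in the first case and $\lambda_d(f,\phi_d)\ge-\frac12$ in the second. Testing whether the computable rational matrix $\M_{G,d}(f\,\phi_d)+\frac12\M_{G,d}(1\,\phi_d)$ is positive semidefinite would then decide the halting problem.
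\end{proof}

The first claim covers the CHSH inequality. It does not cover $I_{3322}$, which requires infinite dimensions by \citet{col}, and the rate for that inequality remains open. Two further questions are whether the logarithm can be removed from the bound on $\eta_d$ in Theorem~\ref{t:haar}, and whether the dependence on $k$ in Corollary~\ref{c:rate} is optimal.

\end{document}
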